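\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\mainmatter

\title{Shortcuts for Max-Flow on Regular Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a regular space with ground set $E$, the Ford-Fulkerson method stops after at
most $|E|^2$ augmentations along shortest paths. We give a short proof from the
definitions that needs neither a decomposition of flows nor the monotonicity of
path lengths. It rests on the observation that any $|E|$ consecutive
augmentations, shortest or not, admit a shortcut.
\end{abstract}

\section{Introduction}

Consider a directed graph $G=(V,E)$ with incidence matrix $A$, a return arc $r$
and capacities $c_j\geq 0$ on the other arcs. For $\cV=\ker A$, the linear program
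\[
  \max f_r \quad\mbox{s.t.}\quad f\in\cV,\quad 0\leq f_j\leq c_j\;\;(j\neq r)
\]
is the max-flow problem of Ford and Fulkerson~\cite{FF56}, which is solved in
polynomial time by shortest augmenting paths (Dinic~\cite{Di70}, Edmonds and
Karp~\cite{EK72}). Taking for $\cV$ the row space of $A$, one obtains the co-flow
problem. Both are instances of Minty's model~\cite{Mi66}, where $\cV$ is any
regular space. Faigle, Kern and Peis~\cite{FKP12} showed that at most $|E|^2$
shortest path augmentations occur in this model. Their proof uncrosses pairs of
paths by means of meet and join operations.

\medskip
The bound also follows from an earlier, unpublished theorem of Bland on linear
programs (see~\cite{DHL15} for the history). The simplest proof known to us is
that of De Loera, Hemmecke and Lee~\cite[Lemmas~4--6]{DHL15}, which Borgwardt and
Viss~\cite{BV18} carry over to general polyhedra. In the language of flows, it
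starts from the conformal decomposition theorem and shows in turn that
\begin{enumerate}
\item[(a)] a shortest augmenting path is shortest, per unit of gain, among all
improving feasible directions;
\item[(b)] the lengths of successive shortest paths never decrease;
\item[(c)] the length has strictly increased once a path opposes an earlier one.
\end{enumerate}
It then counts the augmentations of each length.

\medskip
We replace (b) and (c) by a single statement that does not involve the selection
rule: if $|E|$ consecutive augmentations use paths of length at most $\ell$, then
a path of length less than $\ell$ was available at the outset. The bound follows
by counting how often the path length sets a new record, so that monotonicity
never has to be proved. We also do without the decomposition theorem. Instead,
(a) is obtained from the elimination step that finds \emph{some} augmenting
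path, at the cost of one choice of sign.

\medskip
The tools are not new. Theorem~\ref{t.optimality} below is statement (a), and the
elimination step is the textbook passage from a feasible to a basic solution of a
linear program. Cancellation in a sum of augmentations is also the idea behind
(c) in~\cite{DHL15}, and appears already in the work of Hopcroft and
Karp~\cite{HK73} on matchings. Our contribution is the shorter route from these
tools to the bound. No result from the literature is used in the proof.

\section{Regular spaces}

Let $E=\{1,\ldots,n\}$. The \emph{support} and the \emph{length} of $x\in\R^n$ are
\[
  \supp x:=\{j\in E\mid x_j\neq 0\}\qquad\mbox{and}\qquad |x|:=\sum_{j\in E}|x_j|.
\]
A vector $y$ \emph{conforms} to $x$ if $y_j\neq 0$ implies $x_jy_j>0$. This
relation is transitive.

\medskip
The \emph{elementary} vectors of a linear subspace $\cV\subseteq\R^n$ are its
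nonzero vectors of inclusionwise minimal support. As in~\cite{FKP12}, the space
$\cV$ is \emph{regular} if all of them are multiples of vectors in
$\{-1,0,+1\}^n$. (These spaces are exactly the kernels, or equally the row spaces,
of totally unimodular matrices; see Tutte~\cite{Tu71}.)

\medskip
Fix a regular space $\cV$ and an element $r\in E$. A \emph{path} is an elementary
vector $P\in\cV$ with $P_r=1$. By regularity, its components lie in
$\{-1,0,+1\}$, so its length is one of the numbers $1,\ldots,n$.

\begin{lemma}\label{l.path}
For every $x\in\cV$ with $x_r=1$, some path $P$ conforms to $x$ and satisfies
$|P|\leq|x|$.
\end{lemma}

\begin{proof}
We use induction on the size of $\supp x$. If $x$ is elementary, take $P=x$.
Otherwise, some nonzero $y\in\cV$ has $\supp y\subsetneq\supp x$. Then
$z:=y-y_rx$ is a nonzero vector of $\cV$ with $z_r=0$ and
$\supp z\subseteq\supp x$. Replacing $z$ by $-z$ if necessary, we have
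\[
  \sigma:=\sum_{j\in E}\sgn(x_j)\,z_j\leq 0.
\]
The terms of this sum are not all zero, so one of them is negative. Hence there
is a smallest $t>0$ for which $x':=x+tz$ vanishes on an element of $\supp x$. The
vector $x'$ conforms to $x$, has smaller support, and satisfies $x'_r=1$ and
$|x'|=|x|+t\sigma\leq|x|$. Apply the induction hypothesis to $x'$.
\qed
\end{proof}

\section{The regular max-flow problem}

Given real capacities $c_j\geq 0$ for $j\neq r$, a \emph{feasible flow} is a vector
$f\in\cV$ with $0\leq f_j\leq c_j$ for all $j\neq r$. The task is to maximize
$f_r$. A path $P$ is \emph{augmenting} for $f$ if $f+\varepsilon P$ is feasible
for some $\varepsilon>0$.

\begin{theorem}\label{t.optimality}
If $f$ and $g$ are feasible flows with $g_r>f_r$, then $f$ has an augmenting
path $P$ with
\[
  |P|\leq\frac{|g-f|}{g_r-f_r}.
\]
In particular, a feasible flow without augmenting paths is optimal.
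\end{theorem}

\begin{proof}
Apply Lemma~\ref{l.path} to $x=(g-f)/(g_r-f_r)$. The resulting path $P$ is
augmenting because, for $j\neq r$, we have $f_j<g_j\leq c_j$ if $P_j>0$, and
$f_j>g_j\geq 0$ if $P_j<0$.
\qed
\end{proof}

An \emph{augmentation} replaces $f$ by $f+\varepsilon P$, where $P$ is an
augmenting path and $\varepsilon$ is as large as feasibility permits. The
\emph{Ford-Fulkerson method} performs augmentations, beginning at $f=0$, for as
long as an augmenting path exists.

\medskip
If the $r$-th unit vector lies in $\cV$, then it is the unique shortest
augmenting path and shows at once that the problem is unbounded. We exclude this
trivial case. A largest $\varepsilon$ then always exists, and every augmentation
moves some component $j\neq r$ up to its bound $c_j$ or down to its bound $0$.

\section{Shortest path augmentation}

The following is the main theorem of~\cite{FKP12}, where it is stated with the
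bound $|E|^2$.

\begin{theorem}\label{t.main}
If the Ford-Fulkerson method in a regular space always chooses an augmenting path
of minimum length, with ties broken arbitrarily, then it reaches an optimal flow
after at most $|E|(|E|-1)$ augmentations.
\end{theorem}

We derive it from a property of arbitrary augmentations.

\subsection{Shortcuts}

\begin{lemma}\label{l.shortcut}
Suppose that $n$ consecutive augmentations, starting from the feasible flow $f$,
use paths of length at most $\ell$. Then $f$ has an augmenting path of length
less than $\ell$.
\end{lemma}

\begin{proof}
Let $g=f+\varepsilon_1P^1+\dots+\varepsilon_nP^n$ be the resulting flow. There are
only $n-1$ components $j\neq r$, so one of them is moved to a bound twice. After
its first arrival at a bound, its next move must be in the opposite direction.
Hence both signs occur among $P^1_j,\ldots,P^n_j$, and the triangle inequality is
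strict:
\[
  |g-f|\;<\;\sum_{i=1}^n\varepsilon_i|P^i|\;\leq\;\ell\sum_{i=1}^n\varepsilon_i
  \;=\;\ell\,(g_r-f_r).
\]
Theorem~\ref{t.optimality} now provides the path.
\qed
\end{proof}

\subsection{Records}

Call an augmentation a \emph{record} if its path is longer than all paths used
before. In particular, the first augmentation is a record.

\paragraph{Proof of Theorem~\ref{t.main}.}
Cut the sequence of augmentations into blocks by starting a new block at each
record. The records have distinct lengths in $\{1,\ldots,n\}$, so there are at
most $n$ blocks. No path in a block is longer than the first one. If a block
contained $n$ or more augmentations, then, by Lemma~\ref{l.shortcut}, its first
path would not have been a shortest augmenting path. So the method stops after at
most $n(n-1)$ augmentations, and the last flow is optimal by
Theorem~\ref{t.optimality}.
\qed

\section*{Final remarks}

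Regularity served only to count the possible lengths of a path. In an arbitrary
subspace whose paths have $k$ different lengths, the same proof gives the bound
$k(n-1)$. This is Bland's theorem for the problem considered here. For flows in a
graph we have $k\leq|V|$ and recover the bound $|V|\cdot|E|$ of Edmonds and Karp.

\medskip
Borgwardt and Viss~\cite{BV20} state Bland's theorem with the dimension in place
of the number of variables. This refinement takes only one change in the proof of
Lemma~\ref{l.shortcut}. Let $d=\dim\cV$. Any $d+1$ consecutive paths are linearly
dependent, so one of them is a linear combination of the later ones. A component
that this path moves to a bound is therefore moved again by one of the later
paths. Thus the lemma holds for $d+1$ augmentations, and each block contains at
most $d$.

\medskip
Moreover, no nonzero vector of $\cV$ vanishes both on $r$ and outside the support
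of a path $P$. In a regular space these are $n-|P|+1$ linear conditions, whence
$2\leq|P|\leq n-d+1$. So there are at most $d(n-d)\leq|E|^2/4$ augmentations. On a
connected graph this gives the same bound, $(|V|-1)(|E|-|V|+1)$, for flows and for
co-flows.

\end{document}
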